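# Disclosure and Uplink Limits of Cooperative Gradient Coding with Fixed Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cooperative gradient coding (CoGC), clients exchange model updates over unreliable links and upload linear combinations of those that arrive. The GC⁺ decoder of Weng et al. uses incomplete combinations to solve for individual updates, at a cost in privacy and uplink traffic. This work asks whether a better coefficient matrix can avoid these costs. We consider every scalar matrix, over any field, that is fixed before the outages occur. The outages are independent.

Suppose first that the outage probabilities are bounded away from 0 and 1, and that each of $M$ clients uploads a bounded number of partial sums, complete or not. If the sum is lost with probability $P_O$, then each individual update is decodable except with probability $O(P_O^\gamma)$, for an explicit $\gamma>0$. Moreover, the expected rank deficiency on the event of recovery is $O(M^{1-\gamma})$. An example shows that neither power law can be replaced by faster than polynomial decay.

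We then consider homogeneous networks with fixed uplink outage probability $q\in(0,1)$ and client-to-client outage probability $p\le1/2$, where $pM\to\infty$. The minimum number of partial sums is asymptotic to $M/(1-q)$ if $p\ln(pM)\to\infty$. It is asymptotic to $pM\ln(pM)/c(q)$, with $c(q)$ explicit, if $p\ln(pM)\to0$. Between these regimes, we determine its order.

## I. Introduction

Federated learning requires a parameter server (PS) to obtain the sum of the clients' updates. The PS does not need the individual updates. A scheme that delivers only the sum can therefore save communication and protect the clients.

Gradient coding (GC), introduced by Tandon et al. [2], delivers the sum despite stragglers by replicating data. Ye and Abbe [3] shorten the messages by splitting the gradients. Charles et al. [4] and Wang et al. [5] consider random stragglers. In particular, [5] shows that logarithmic replication is necessary and sufficient for exact recovery with high probability when a constant fraction of workers straggle. In these works, every worker forms its prescribed combination correctly. Coded gradient aggregation [6], [7] allows the links into the relays to fail, but the relays learn the erasure pattern before combining.

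CoGC [1] replaces data replication by an exchange of updates. An outage between two clients then deletes one entry of the coefficient matrix, and an uplink outage deletes a row. The standard decoder cannot use incomplete rows, so Weng et al. propose GC⁺, which solves the damaged system for the individual updates. They observe that outages can raise the rank of their cyclic matrices and that recovery of all updates is the dominant outcome. They also note the resulting loss of privacy [1, Sec. VI].

Their analysis leaves open whether this behavior is a feature of cyclic codes. Another matrix might keep the all-one vector in its damaged row space while hiding the updates, or while using far fewer than $M$ rows. The all-zero-column argument of [5] does not exclude this. Rank results for sparse random matrices [8], [9] concern particular ensembles, whereas here the designer chooses both the support and the coefficients.

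### A. Contributions

All results concern scalar coefficients fixed in advance and independent outages. In (C1)–(C3), the outage probabilities are bounded away from 0 and 1, and each client forms a bounded number of partial sums and uploads all of them.

**(C1)** We prove that reliability forces disclosure. For every matrix, each update is decodable except with probability $O(P_O^\gamma)$ (Theorem 1).

**(C2)** We prove that recovery of the sum forces almost full rank (Theorem 2). Hence the threshold for recovering the sum is $M$ expected arrivals, the same as for recovering every update (Corollary 1). In particular, the success probability of a single attempt tends to zero for every matrix.

**(C3)** We construct codes whose behavior follows power laws with an exponent $\bar\gamma$ (Proposition 1). In homogeneous networks, $\bar\gamma/\gamma\to2$ as $p\to0$.

**(C4)** For homogeneous networks with fixed $q\in(0,1)$, $p\le1/2$ and $pM\to\infty$, we determine the order of the minimum number of partial sums. We obtain the leading constant when $p\ln(pM)$ tends to $0$ or $\infty$ (Theorem 3). Fractional repetition is optimal in the first case, and decoding every update is optimal in the second.

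The last result parallels nonadaptive group testing, where testing items individually becomes optimal at prevalence of order $1/\ln M$ [11]–[13]. We borrow an averaging step from Aldridge [11]. The additional difficulty here is that incomplete rows can cancel one another's errors. To the best of our knowledge, the converse bounds below are the first for arbitrary matrices in the GC⁺ model.

### B. Paper Organization

Section II gives the model. Section III proves the disclosure and rank bounds and examines their tightness. Section IV treats the number of partial sums, and Section V concludes. The two longer proofs are in the appendices.

## II. System Model and Preliminaries

### A. Fixed-Coefficient Codes

Client $k\in[M]$ holds an update $\boldsymbol g_k\in\mathbb F^D$, where $\mathbb F$ is any field.

**Definition 1 (Fixed-Coefficient Code).** A code consists of a matrix $\boldsymbol B=(b_{ik})\in\mathbb F^{N\times M}$ and an *owner* $o(i)\in[M]$ for each row $i$. The owner uploads the partial sum
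$$\boldsymbol s_i=\sum_{k=1}^M\tau_{ik}b_{ik}\boldsymbol g_k,$$
where $\tau_{ik}\in\{0,1\}$ indicates whether $\boldsymbol g_k$ reached the owner for this row. We write $t_k$ for the number of rows owned by client $k$.

GC⁺ with $t_r$ attempts is the case in which $\boldsymbol B$ is a stack of $t_r$ cyclic matrices and $t_k=t_r$. We place no restriction on the support of $\boldsymbol B$.

### B. Communication Model

An owner always has its own update, so $\tau_{i,o(i)}=1$. Let $\tau_i$ indicate that row $i$ reaches the PS. As in [1], all other $\tau_{ik}$ and all $\tau_i$ are independent. Their outage probabilities are $p_{ik}=\Pr(\tau_{ik}=0)$ and $q_i=\Pr(\tau_i=0)$.

**Assumption 1 (Unreliable Links).** For some $\mu\in(0,1/2]$ and $q\in(0,1)$, we have $\mu\le p_{ik}\le1-\mu$ for $k\ne o(i)$, and $q_i\ge q$.

The network is *homogeneous* if all $p_{ik}=p$ and all $q_i=q$. In that case we take $\mu=\min\{p,1-p\}$. Define
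$$\gamma=\frac{\ln(1-\mu(1-q))}{\ln q}.$$
The inequalities $\ln(1-x)\le-x$ and $q^\mu\le1-\mu(1-q)$ give
$$\frac{\mu(1-q)}{\ln(1/q)}\le\gamma\le\mu,\qquad \mu^{-\gamma}\le\mu^{-\mu}\le e^{1/e}<\tfrac32. \tag{1}$$
We also have
$$1-\mu(1-x)\le x^\gamma\quad\text{for }q\le x\le1, \tag{2}$$
because the right side is concave and equality holds at both endpoints.

### C. Decoding at the PS

The PS knows the received matrix $\hat{\boldsymbol B}=(\tau_i\tau_{ik}b_{ik})$. Since the updates are unrestricted, a linear combination of them is determined by the received data exactly when its coefficient vector lies in the row space of $\hat{\boldsymbol B}$. We allow the PS to compute every such combination.

For $I\subseteq[M]$, let $\mathcal S(I)$ be the event that the all-one vector $\mathbf 1_I$ lies in the row space of the submatrix formed by the columns in $I$. The event $\mathcal S(\emptyset)$ always holds, and $\mathcal S(I')\subseteq\mathcal S(I)$ whenever $I\subseteq I'$. Write
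$$\mathcal S=\mathcal S([M]),\qquad P_O=1-\Pr(\mathcal S),\qquad \Delta=M-\operatorname{rank}\hat{\boldsymbol B}.$$
The update $\boldsymbol g_k$ is *hidden* if the PS cannot decode it. This happens exactly when column $k$ of $\hat{\boldsymbol B}$ is in the span of the other columns.

**Remark 1 (Scope).** The converse bounds extend to matrices drawn at random independently of the outages. One conditions on $\boldsymbol B$ and, in Theorem 1, applies Jensen's inequality. The lower bounds on $N$ also cover clients that withhold incomplete sums, with $N$ counting the sums formed. Theorems 1 and 2 require that all sums be uploaded. We do not treat coefficients chosen after observing outages, coding across the coordinates of an update, or added masks.

### D. Random Vectors in a Subspace

Call $\mathcal P\subseteq[n]$ a *determining set* for a subspace $W\subseteq\mathbb F^n$ if only the zero vector of $W$ vanishes on $\mathcal P$. There is always one of size $\dim W$. If $W$ is enlarged by $r$ dimensions, adding at most $r$ coordinates to $\mathcal P$ gives a determining set for the larger space. The following observation goes back to Odlyzko [14].

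**Lemma 1 (Subspace Bound).** If $\boldsymbol v$ has independent discrete coordinates and $\mathcal P$ is a determining set for $W$, then
$$\Pr(\boldsymbol v\in W)\le\prod_{j\notin\mathcal P}\max_x\Pr(v_j=x).$$

*Proof.* Given the coordinates in $\mathcal P$, at most one completion lies in $W$. ∎

## III. Performance Limits of GC⁺

### A. Redundant Rows as Checks

Reliable delivery of the sum requires redundant rows. We show that each such row also has a chance of exposing an update.

Fix a client $k$ and a set $J\subseteq[M]\setminus\{k\}$. Put $\boldsymbol u_i=(\tau_{ij}b_{ij})_{j\in J}$. Divide the rows not owned by $k$ into $\mathcal R_0$, where $b_{ik}=0$, and $\mathcal R_1$, where $b_{ik}\neq0$. Scan the rows of $\mathcal R_0$ and then those of $\mathcal R_1$, in a fixed order. Let $W_i$ be the span of the vectors $\boldsymbol u_j$ of the received rows scanned before $i$.

Call $i\in\mathcal R_1$ a *check* if $\boldsymbol u_i\in W_i$. A row can be a check whether or not it is received. Define
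$$Q=\prod_{i\text{ a check}}q_i.$$
Let $\mathcal E$ be the event that $\mathbf 1_J$ belongs to the span at the end of the scan. Thus $\mathcal E\subseteq\mathcal S(J)$.

A check never enlarges the span, so the scan can be run without inspecting the uplink of any check. Let $\mathcal G$ be the information used by this scan: the scanned vectors $\boldsymbol u_i$ and the uplink states of the scanned non-checks. It determines the checks, $Q$ and $\mathcal E$. Given $\mathcal G$, the following variables remain independent and keep their original laws:

- the uplink states of the checks;
- the uplink states of the rows owned by $k$;
- the variables $\tau_{ik}$ for $i\in\mathcal R_1$.

Let $\mathcal D$ be the event that column $k$ of $\hat{\boldsymbol B}$ lies in the span of the columns in $J$.

**Lemma 2 (Checks Control Hiding and Outage).** Under Assumption 1,
$$\Pr(\mathcal D\mid\mathcal G)\le Q^\gamma, \tag{3}$$
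$$\Pr\big(\mathcal S(J\cup\{k\})\text{ fails}\mid\mathcal G\big)\ge\mu q^{t_k}Q. \tag{4}$$
Consequently,
$$\Pr\big(\mathcal S(J)\setminus\mathcal S(J\cup\{k\})\big)\ge\mu q^{t_k}\,\mathbb E[Q\mathbf 1_{\mathcal E}]. \tag{5}$$

*Proof.* Condition on $\mathcal G$. For each check $i$, fix an expansion $\boldsymbol u_i=\sum_jc_{ij}\boldsymbol u_j$ over earlier received non-checks.

On $\mathcal D$, there is a vector $\boldsymbol x$ with $\boldsymbol u_j\cdot\boldsymbol x=\tau_{jk}b_{jk}$ for every received row $j$. Hence each check is either lost or satisfies
$$\tau_{ik}b_{ik}=\sum_jc_{ij}\tau_{jk}b_{jk}.$$
Condition further on $\tau_{jk}$ for all non-checks. The right sides are now fixed, and the requirements for different checks are independent. Since $b_{ik}\ne0$, check $i$ meets its requirement with probability at most
$$q_i+(1-q_i)(1-\mu)=1-\mu(1-q_i)\le q_i^\gamma,$$
by (2). Multiplying these bounds proves (3).

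For (4), suppose that all checks and all rows owned by $k$ are lost. This has conditional probability at least $q^{t_k}Q$. The event $\mathcal S(J\cup\{k\})$ then requires coefficients $c_j$ on the received non-checks such that
$$\sum_jc_j\boldsymbol u_j=\mathbf 1_J,\qquad \sum_{j\in\mathcal R_1}c_j\tau_{jk}b_{jk}=1.$$
The received non-checks in $\mathcal R_1$ are linearly independent modulo the received rows in $\mathcal R_0$. So the first equation, if solvable, fixes $(c_j)_{j\in\mathcal R_1}$ as a function of $\mathcal G$.

If these coefficients all vanish, the second equation fails. Otherwise, choose $j\in\mathcal R_1$ with $c_j\ne0$ and condition on the other link states. At most one value of $\tau_{jk}$ satisfies the equation, so it fails with probability at least $\mu$. This proves (4).

Multiplying (4) by $\mathbf 1_{\mathcal E}$ and taking expectations gives (5). ∎

### B. Disclosure of Individual Updates

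**Theorem 1 (Reliability Forces Disclosure).** Under Assumption 1, every fixed-coefficient code satisfies, for every client $k$,
$$\Pr(\boldsymbol g_k\text{ is hidden})\le\frac32\left(\frac{P_O}{q^{t_k}}\right)^{\gamma}.$$

*Proof.* Take $J=[M]\setminus\{k\}$. By (3), Jensen's inequality and (4),
$$\Pr(\boldsymbol g_k\text{ is hidden})\le\mathbb E[Q^\gamma]\le(\mathbb EQ)^\gamma\le\left(\frac{P_O}{\mu q^{t_k}}\right)^\gamma.$$
Now apply (1). ∎

**Remark 2 (Privacy of GC⁺).** In a homogeneous network, $q^{t_k}$ is the probability that all uplinks of client $k$ fail. Once $P_O$ is much smaller than this, the update of that client is almost always exposed. For fixed $\mu$, $q$ and number of attempts, every sequence of codes with $P_O\to0$ exposes all but $o(M)$ updates in expectation. Redesigning the matrix therefore cannot repair the privacy loss noted in [1].

### C. Rank Analysis

The next bound does not require $P_O$ to be small.

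**Theorem 2 (Recovery Forces Almost Full Rank).** Let Assumption 1 hold. For an integer $t\ge0$, let $M_t$ be the number of clients that own more than $t$ rows. Every fixed-coefficient code satisfies
$$\mathbb E[\Delta\mathbf 1_{\mathcal S}]\le M(\mu q^tM)^{-\gamma}+\tfrac12\sqrt{M/q^t}+M_t. \tag{6}$$
In particular, if all $t_k\le t$, then
$$\mathbb E[\Delta\mathbf 1_{\mathcal S}]\le2M(q^tM)^{-\gamma}. \tag{7}$$

*Proof.* See Appendix A. ∎

### D. The Number of Attempts

Let $\lambda=\sum_i(1-q_i)$ be the expected number of received rows. The next construction is standard, in the spirit of decentralized erasure codes [10]. We include it to match the converse.

**Lemma 3 (Full Recovery).** Fix $\epsilon\in(0,1)$ and $\mu\in(0,1/2]$. Suppose that $\lambda\ge(1+\epsilon)M$ and all $p_{ik}\le1-\mu$. Draw the entries of $\boldsymbol B$ independently from $\{0,1\}$, with
$$\Pr(b_{ik}=1)=\rho=\frac{4\ln M}{\mu\epsilon M}.$$
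For any owners and any field, $\Pr(\Delta>0)=O(1/M)$.

*Proof.* By Chebyshev's inequality, at least $(1+\epsilon/2)M$ rows arrive, except with probability at most $16/(\epsilon^2M)$. Condition on such a set of rows.

Their entries are independent, and each equals $1$ with a probability in $[\mu\rho,\rho]$. For large $M$ we have $\rho\le1/2$, so no value has probability above $1-\mu\rho$. By Lemma 1, each column lies in the span of the earlier columns with probability at most $(1-\mu\rho)^{\epsilon M/2}\le M^{-2}$. A union bound finishes the proof. ∎

**Corollary 1 (Common Threshold).** Let Assumption 1 hold, and let every client own $t$ rows. Fix $\mu$, $q$, $t$ and $\epsilon\in(0,1)$.

1. If $\lambda\le(1-\epsilon)M$, every code has
$$\Pr(\mathcal S)\le\frac4\epsilon(q^tM)^{-\gamma}+\frac4{\epsilon^2M}.$$
2. If $\lambda\ge(1+\epsilon)M$, a random code with expected row weight $O(\ln M)$ recovers every update with probability $1-O(1/M)$.

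*Proof.* In the first case, Chebyshev's inequality shows that more than $(1-\epsilon/2)M$ rows arrive with probability at most $4/(\epsilon^2M)$. Otherwise $\Delta\ge\epsilon M/2$, and we apply Markov's inequality to (7). The second case is Lemma 3. ∎

**Remark 3 (Optimal Number of Attempts).** Consider a homogeneous network with fixed $p,q\in(0,1)$, and suppose that $1/(1-q)$ is not an integer. For large $M$, exactly $\lceil1/(1-q)\rceil$ attempts are necessary and sufficient for reliable recovery. The answer is the same for the sum as for all updates. By contrast, when $p=0$, a constant number of all-one rows achieves any fixed $P_O>0$ and reveals only the sum.

### E. Tightness of the Power Laws

For a homogeneous network with $0<p<1/2$, put
$$\theta_0=q+(1-q)p,\qquad\theta_1=1-2p(1-p)(1-q),\qquad\bar\gamma=\frac{\ln\theta_1}{\ln\theta_0}\in(0,1).$$

**Proposition 1 (Hidden Pairs).** Fix such a network and an integer $t$ with $t(1-q)>1$. Each of the following is attained by a sequence of codes with $t$ rows per client.

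1. $P_O=O(1/M)$, and a specified update is hidden with probability $\Omega(M^{-\bar\gamma})$.
2. $P_O\to0$, and $\mathbb E[\Delta\mathbf 1_{\mathcal S}]\ge M^{1-\bar\gamma-o(1)}$.

*Proof.* Choose $G\le M/\ln^2M$ disjoint pairs of clients. Give each pair $n=\lceil\ln M/\ln(1/\theta_0)\rceil$ rows, with coefficients $(1,1)$ on the pair and zeros elsewhere. Let unpaired clients own these rows.

This uses $o(M)$ rows. Use all remaining rows for the unpaired updates, as in Lemma 3, and fix a realization with failure probability $O(1/M)$. The resulting blocks experience independent outages.

The sum of a pair is lost only if one of its two received columns is zero. This has probability at most $2\theta_0^n\le2/M$. If the two columns are equal and nonzero, their sum is recovered, both updates are hidden, and the pair contributes $1$ to $\Delta$. This has probability
$$\theta_1^n-\big(q+(1-q)p^2\big)^n=\Omega(M^{-\bar\gamma}).$$
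Take $G=1$ for the first claim and $G=\lfloor M/\ln^2M\rfloor$ for the second. ∎

**Remark 4 (The Remaining Gap).** The exponent in Theorem 1 and in (7) cannot be raised above $\bar\gamma$. As $p\to0$ with $q$ fixed, $\gamma\sim p(1-q)/\ln(1/q)$ and $\bar\gamma\sim2\gamma$.

## IV. Cost-Efficient Design over All Matrices

The design problem in [1, Sec. V] selects the width of a cyclic code to meet an outage target. Here we minimize the number of partial sums over all matrices and all choices of owners.

Consider a homogeneous network and fix a target $\delta\in(0,1)$. Let $N^\star$ be the smallest $N$ for which some code has $P_O\le\delta$. Define
$$\kappa=p\ln(pM),\qquad\phi(x)=-\ln\big(1-(1-q)e^{-x}\big),\qquad c(q)=\max_{x>0}x\phi(x).$$

**Theorem 3 (Minimum Number of Partial Sums).** Fix $q,\delta\in(0,1)$ and any field. Let $M\to\infty$ with $p=p(M)\le1/2$ and $pM\to\infty$. Then $N^\star=\Theta(M\min\{1,\kappa\})$. Moreover,
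$$N^\star=(1+o(1))\cdot\begin{cases}\dfrac{M}{1-q},&\text{if }\kappa\to\infty,\\[3mm] \dfrac{pM\ln(pM)}{c(q)},&\text{if }\kappa\to0.\end{cases}$$

*Proof.* See Appendix B. ∎

**Remark 5 (When Incomplete Sums Help).** For $\kappa\to0$, the optimum is attained by fractional repetition [2] with groups of size $\Theta(1/p)$. That scheme uses only complete partial sums. Its clients can withhold the others, in which case the PS sees only group sums. For $\kappa\to\infty$, the optimum is attained by decoding every update, as GC⁺ does.

**Remark 6 (Relation to Group Testing).** As $q\to0$, $c(q)$ tends to $(\ln2)^2$. For prevalence $p=M^{-o(1)}$ with $p\le1/2$, the optimal number of nonadaptive group tests is asymptotic to $\min\{M,\ pM\ln(pM)/(\ln2)^2\}$ [13]. Theorem 3 has the same two branches. We do not claim that their minimum is optimal when $\kappa=\Theta(1)$.

## V. Conclusion

This work bounds what can be gained by redesigning the coefficient matrix of CoGC and GC⁺. Suppose that the outage probabilities are bounded away from 0 and 1, the number of attempts is bounded, and all partial sums are uploaded. Then every reliable fixed-coefficient code exposes almost all updates and needs almost $M$ received rows. In homogeneous networks with a fixed positive uplink outage probability, a saving in leading order requires $p=O(1/\ln M)$. The exact disclosure exponent and the leading constant for $\kappa=\Theta(1)$ remain open.

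## Appendix A: Proof of Theorem 2

Apply Section III-A with $J=[k-1]$, and denote the resulting objects by $\mathcal D_k$, $\mathcal E_k$ and $Q_k$. The rank deficiency counts the columns that depend on earlier ones, so $\Delta=\sum_k\mathbf 1_{\mathcal D_k}$. Let $\mathcal K=\{k:t_k\le t\}$. Then
$$\mathbb E[\Delta\mathbf 1_{\mathcal S}]\le M_t+\sum_{k\in\mathcal K}\Pr(\mathcal D_k\cap\mathcal E_k)+\sum_{k\in\mathcal K}\Pr(\mathcal S\setminus\mathcal E_k). \tag{8}$$

*The first sum.* Put $f_k=\Pr(\mathcal S([k-1])\setminus\mathcal S([k]))$. These events are disjoint, so $\sum_kf_k\le1$. For $k\in\mathcal K$, (3), Jensen's inequality and (5) give
$$\Pr(\mathcal D_k\cap\mathcal E_k)\le\mathbb E[Q_k^\gamma\mathbf 1_{\mathcal E_k}]\le\big(\mathbb E[Q_k\mathbf 1_{\mathcal E_k}]\big)^\gamma\le\left(\frac{f_k}{\mu q^t}\right)^\gamma.$$
By concavity, $\sum_kf_k^\gamma\le M^{1-\gamma}$. The first sum is therefore at most $M(\mu q^tM)^{-\gamma}$.

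*The second sum.* We use the standard Bessel bound on influences (cf. [15]). Let $\mathcal S^{-k}$ be the event that the sum is recoverable without the rows owned by $k$. It is contained in both $\mathcal S$ and $\mathcal E_k$. Hence
$$\Pr(\mathcal S\setminus\mathcal E_k)\le\iota_k:=\Pr(\mathcal S)-\Pr(\mathcal S^{-k}).$$
Let $\chi_k$ indicate that all rows owned by $k$ are lost, and put $z_k=\mathbb E\chi_k\ge q^{t_k}$. If $z_k=1$, then $\iota_k=0$, and we omit this index.

Since $\mathbb E[\mathbf 1_{\mathcal S}\chi_k]=z_k\Pr(\mathcal S^{-k})$, the covariance of $\mathbf 1_{\mathcal S}$ and $\chi_k$ is $-z_k\iota_k$. The $\chi_k$ are independent, so Bessel's inequality gives
$$\sum_k\frac{z_k^2\iota_k^2}{z_k(1-z_k)}\le\operatorname{Var}(\mathbf 1_{\mathcal S})\le\frac14.$$
Thus $q^t\sum_{k\in\mathcal K}\iota_k^2\le1/4$. By Cauchy–Schwarz, the second sum in (8) is at most $\frac12\sqrt{M/q^t}$. This proves (6).

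If $q^tM<1$, then (7) is trivial. Otherwise it follows from (6), using $\mu^{-\gamma}\le3/2$ and $\gamma\le1/2$. ∎

## Appendix B: Proof of Theorem 3

Write $\ell=\ln(pM)$, so that $\ell\to\infty$ and $\kappa=p\ell$. Fix $\epsilon\in(0,1)$. The converse bounds use Assumption 1 with $\mu=p$.

### A. The Case $\kappa\to\infty$

Lemma 3, with its parameter $\mu$ set to $1/2$, shows that $\lceil(1+\epsilon)M/(1-q)\rceil$ rows suffice. This holds for every $p\le1/2$.

Conversely, suppose that $N\le(1-\epsilon)M/(1-q)$. Choose $t=\lfloor\ell/(2\ln(1/q))\rfloor$. Then $t\to\infty$ and $q^t\ge(pM)^{-1/2}$. By (1) and (6),
$$\mathbb E[\Delta\mathbf 1_{\mathcal S}]\le M\exp\left(-\frac{(1-q)\kappa}{2\ln(1/q)}\right)+M^{3/4}+\frac Nt=o(M).$$
Since $\lambda\le(1-\epsilon)M$, we have $\Delta\ge\epsilon M/2$ with probability $1-o(1)$. Therefore $\Pr(\mathcal S)\to0$.

### B. Achievability for $\kappa\to0$

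Here $p\to0$. Let $x^\star$ maximize $x\phi(x)$, and put $w=\lfloor x^\star/p\rfloor$. Divide the clients into
$$G=\lceil M/w\rceil=(1+o(1))\,pM/x^\star$$
groups of size at most $w$. Assign to each group $d=\lceil(1+\epsilon)\ell/\phi(x^\star)\rceil$ rows that equal $1$ on the group and $0$ elsewhere. The owners are arbitrary.

Each row arrives complete with probability at least $(1-q)(1-p)^w=(1-q)e^{-x^\star}+o(1)$. The sum is recovered if every group has such a row. Hence
$$P_O\le Ge^{-d(\phi(x^\star)-o(1))}\to0,\qquad N=Gd=(1+\epsilon+o(1))\frac{pM\ell}{c(q)}.$$

### C. Converse for $\kappa\to0$

Suppose that $N\le(1-\epsilon)pM\ell/c(q)$. In particular, $N=o(M)$. Fix $\eta\in(0,\epsilon/16]$ small enough that
$$(1-\epsilon)\left(1+\frac{\eta\ln(1/q)}{c(q)}\right)\le1-\frac{3\epsilon}4.$$
Put $L=(1-\epsilon/2)\ell$ and $r=\lfloor\eta/p\rfloor-2$. For large $M$ we have $r\ge1$, and $L/r=O(\kappa)$.

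**Step 1: A set in which few clients are pivotal.** Order the clients uniformly at random, and let $I_m$ contain the first $m$ of them. The events $\mathcal S(I_{m-1})\setminus\mathcal S(I_m)$ are disjoint. So one of them, with $m\ge(1-\eta)M$, has probability at most $1/(\eta M)$.

Given $I_m$, its last client is uniform in $I_m$. Hence there is a deterministic set $I$ with $|I|\ge(1-\eta)M$ such that
$$\sum_{k\in I}F_k\le\frac1\eta,\qquad F_k:=\Pr\big(\mathcal S(I\setminus\{k\})\setminus\mathcal S(I)\big). \tag{9}$$

**Step 2: Many good clients.** For each outage pattern, choose by a fixed rule a determining set $\mathcal P\subseteq I$ for the received row space restricted to $I$, with $|\mathcal P|\le N$. Define
$$w_i=|\{j\in I\setminus\mathcal P:b_{ij}\ne0\}|,\qquad\Lambda_k=\sum_{i:\,b_{ik}\neq0}\phi\big((pw_i-\eta)_+\big).$$
The function $\phi$ is decreasing and $\phi(0)=\ln(1/q)$. Thus $x\phi((x-\eta)_+)\le c(q)+\eta\ln(1/q)$ for all $x\ge0$. Exchanging the order of summation, as in [11], gives
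$$\sum_{k\in I\setminus\mathcal P}\Lambda_k=\sum_iw_i\,\phi\big((pw_i-\eta)_+\big)\le\frac Np\big(c(q)+\eta\ln(1/q)\big)\le\left(1-\frac{3\epsilon}4\right)M\ell.$$
Consequently, at most $(1-\epsilon/4)M$ clients in $I\setminus\mathcal P$ have $\Lambda_k>L$.

Call $k$ *good* if $k\in I\setminus\mathcal P$, $t_k=0$ and $\Lambda_k\le L$. For large $M$ and every outage pattern, the number of good clients is at least
$$(1-\eta)M-2N-(1-\epsilon/4)M\ge\epsilon M/8. \tag{10}$$

**Step 3: Conditioning away the received checks.** Fix $k\in I$ with $t_k=0$. Run the scan of Section III-A with $J=I\setminus\{k\}$. Now $\mathcal E=\mathcal S(J)$, and (5) becomes
$$F_k\ge p\,\Pr\big(\mathcal S(J)\text{ holds and no check is received}\big). \tag{11}$$

We couple the original pairs $(\tau_i,\boldsymbol u_i)$ to a modified sequence. Keep all rows in $\mathcal R_0$. For $i\in\mathcal R_1$, let $W_i'$ be the span of the earlier received vectors in the modified sequence.

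If $\tau_i=1$ and $\boldsymbol u_i\in W_i'$, replace the pair by a fresh sample conditioned on this event not occurring. Otherwise keep the pair. Let $\xi_i$ indicate a replacement, and let $h_i\le1-q$ be its conditional probability given the past. Note that $h_i$ depends on the past only through $W_i'$.

The modified sequence has no received checks. The probability of each of its realizations is the original probability divided by $\prod_i(1-h_i)$. Moreover, every discarded vector already lies in the modified span, so the final modified span contains the original one. In particular, $\mathcal S(J)$ holds for the modified sequence whenever $\mathcal S$ holds for the original. Thus (11) yields
$$F_k\ge p\,\mathbb E\Big[\mathbf 1_{\mathcal S}\prod_{i\in\mathcal R_1}(1-h_i)\Big]. \tag{12}$$

**Step 4: Few replacements occur.** Suppose that $k$ is good and that at most $r$ replacements precede row $i\in\mathcal R_1$. Since $k\notin\mathcal P$, the set $\mathcal P$ is also determining for the original received row space restricted to $J$. The space $W_i'$ lies in that row space enlarged by at most $r$ vectors. It therefore has a determining set $\mathcal P\cup\mathcal P'$ with $|\mathcal P'|\le r$.

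Outside this set, $\boldsymbol u_i$ has at least $w_i-r-2$ nonconstant coordinates. The two further exclusions are $k$ and the owner of the row. None of these coordinates takes any value with probability above $1-p$. Applying Lemma 1 to a fresh copy of $\boldsymbol u_i$ and the realized subspace $W_i'$ gives the pathwise bound
$$-\ln(1-h_i)\le\phi\big((pw_i-\eta)_+\big). \tag{13}$$

With sums taken over $\mathcal R_1$ in scan order, define
$$H_i=-\sum_{j\le i}\ln(1-h_j),\qquad X=\sum_i\xi_i\mathbf 1\{H_i\le L\}.$$
The value of $H_i$ is known before row $i$ is drawn. Hence
$$\mathbb EX=\mathbb E\sum_ih_i\mathbf 1\{H_i\le L\}\le L,$$
and so $\Pr(X>r)\le L/r$.

If $k$ is good and $X\le r$, then $H_i\le L$ for every $i$. Indeed, suppose this holds at all rows before $i$. Then $X$ counts every replacement before $i$, so there are at most $r$ of them. Thus (13) applies through row $i$, and $H_i\le\Lambda_k\le L$.

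On this event the product in (12) is at least $e^{-L}$. Therefore
$$F_k\ge pe^{-L}\big(\Pr(\mathcal S\text{ holds and }k\text{ is good})-L/r\big). \tag{14}$$

**Step 5: Summation.** Sum (14) over the clients in $I$ that own no rows. By (9) and (10),
$$\frac1\eta\ge pMe^{-L}\left(\frac\epsilon8\Pr(\mathcal S)-\frac Lr\right).$$
Since $pMe^{-L}=(pM)^{\epsilon/2}$, it follows that
$$\Pr(\mathcal S)\le\frac8\epsilon\left(\frac1{\eta(pM)^{\epsilon/2}}+\frac Lr\right)\to0.$$

### D. The Order in the Remaining Range

By passing to subsequences, it remains to treat the case in which $\kappa$ is bounded away from $0$ and $\infty$. Part A gives $N^\star=O(M)$.

The quantity $N^\star$ is nondecreasing in $p$. To see this, let $p'<p$ and take a code designed for $p$. Independently retain each coefficient not belonging to the owner of its row with probability $(1-p)/(1-p')$, and set it to zero otherwise. On the network with outage probability $p'$, this reproduces the original law of $\hat{\boldsymbol B}$. Some deterministic realization performs at least as well.

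Suppose that $N^\star=o(M)$ along a subsequence. Choose $p'\in(1/M,p)$ with
$$p'\ln(p'M)=\sqrt{N^\star/M}.$$
The right side tends to zero and is at least $M^{-1/2}$, so $p'M\to\infty$. Part C and monotonicity give
$$N^\star\ge(1-o(1))\frac{\sqrt{N^\star M}}{c(q)}.$$
This contradicts $N^\star=o(M)$ and completes the proof. ∎
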